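\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\newcommand{\F}{\mathbf{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\oX}{\overline{\mathcal{X}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\uni}{\mathrm{uni}}
\newcommand{\z}{\pmb{z}}
\newcommand{\q}{\pmb{q}}
\newcommand{\bp}{\bar{\pmb{p}}}
\newcommand{\bz}{\bar{\pmb{z}}}
\newcommand{\TC}{\textsc{TSt-CVaR}_{\alpha}}

\begin{document}

\title{The Price of Risk Aversion in Two-stage\\ Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with two-stage combinatorial optimization problems with $K$ scenarios, in which redundant elements may be bought. It is shown that any $\rho$-approximation algorithm for the expected cost yields a $(1+o(1))\rho\ln\sigma/\ln\ln\sigma$-approximation algorithm for the Conditional Value at Risk at level $\alpha$, where $\sigma=\min\{K,1/(1-\alpha)\}$, and for the maximum cost, where $\sigma=K$. The loss in the previously known general reduction is at least $\sigma$. The new loss is optimal, including the leading constant. In fact, for every fixed polyhedral risk measure the exact loss is characterized, and it is attained by one problem whose stochastic version is polynomially solvable for every constant $K$. For a class of shortest path instances, whose stochastic version is polynomially solvable for unbounded $K$, the approximability threshold is shown to be $\Theta(\sqrt{\log\sigma/\log\log\sigma})$. The results also give a negative answer to the question of Dhamdhere, Goyal, Ravi and Singh whether a $\rho$-approximation for a stochastic covering problem always yields an $O(\rho)$-approximation for its robust version.
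\end{abstract}

\textbf{Keywords:} combinatorial optimization; two-stage problems; conditional value at risk; robust optimization; hardness of approximation

\section{Introduction}

In a two-stage problem some elements are bought now, at known costs, and the missing ones are bought after one of $K$ scenarios has occurred. The cost of the second purchase is uncertain. Stochastic programming evaluates it by the expectation, and robust optimization by the maximum. The Conditional Value at Risk $\mathbf{CVaR}_\alpha$~\cite{RU00} moves from the former to the latter as $\alpha$ grows from 0 to 1. It is natural to ask how much harder a problem can become along the way.

Positive results for risk-averse criteria have mostly been obtained problem by problem. One rounds a linear relaxation so that the cost is controlled in each scenario separately, see, e.g.,~\cite{SZY09,S11,BS18,HRS19}. Dhamdhere, Goyal, Ravi and Singh~\cite{DGRS05} noticed that such roundings often serve both the stochastic and the robust model. They asked whether, in general, a $\rho$-approximation for a stochastic problem leads to an $O(\rho)$-approximation for its robust version, and conversely. A general reduction was given by Goerigk, Kasperski and Zieli\'nski~\cite[Theorem~1]{GKZ}: a $\rho$-approximation for the expectation approximates $\mathbf{CVaR}_\alpha$ within $\rho\min\{1/\Pr_{\min},1/(1-\alpha)\}$, where $\Pr_{\min}\le 1/K$ is the smallest scenario probability. We are not aware of a better bound that is independent of the problem. The same paper shows that the complexity of a two-stage problem can change when one is allowed to buy elements which are later not used.

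In this paper we determine the price of risk aversion when such redundant purchases are allowed, as they are in all covering problems. Let $\sigma=\min\{K,1/(1-\alpha)\}$ and let $T(\sigma)$ be the least positive integer $t$ with $t^t\ge\sigma$, so that $T(\sigma)=(1+o(1))\ln\sigma/\ln\ln\sigma$. We give a deterministic reduction which loses the factor $(1+\epsilon)T(\sigma)$. For $\alpha=0.95$ and $\alpha=0.99$ the factors 20 and 100 thus become, up to $\epsilon$, 3 and 4. Our main result is that the reduction is optimal. With each risk measure $\F$ we associate a number $\tau(\F)$, defined without reference to computation. For constant $K$ a loss arbitrarily close to $\tau(\F)$ is achievable for every problem, and there is a problem for which any smaller loss implies P${}={}$NP. For the maximum of $K$ scenarios this number is $(1+o(1))\ln K/\ln\ln K$, and for $K=2$ it is $4/3$.

The problem attaining $\tau(\F)$ is artificial, and its stochastic version is solved in polynomial time for each constant $K$. We therefore also consider special cases of the shortest path and set cover problems whose stochastic versions are polynomially solvable for unbounded $K$. Their robust versions turn out not to be approximable within any constant.

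Several of our tools are known. Using an approximation oracle to compute a good distribution over solutions is standard~\cite{CV02,CLSS17}. Enlarged solutions are used in bicriteria algorithms for robust submodular maximization~\cite{KMGG08,CLSS17}. The work of Chen et al.~\cite{CLSS17}, who take the union of the support of such a distribution, is the closest to our upper bound. The idea of hiding a good solution in a list-decodable code is due to Dobzinski and Vondr\'ak~\cite{DV12}. The additional difficulty here is that the hidden solution must be either decodable or useless for \emph{all} first-stage and second-stage costs. The colourings in Section~\ref{secblocks} are in the spirit of the partition systems of Feige~\cite{F98}.

Section~\ref{secproblem} fixes the model. Section~\ref{secupper} contains the reduction and Section~\ref{seclower} the matching lower bound. Problems composed of small blocks, including the shortest path instances, are treated in Section~\ref{secblocks}. In Section~\ref{secdemand} we turn to the model of~\cite{DGRS05}. A summary and open problems are given in Section~\ref{secconcl}.

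\section{Problem formulation}
\label{secproblem}

We use the model of~\cite{GKZ}, writing sets instead of characteristic vectors. An instance of a problem $\PP$ describes a nonempty family $\mathcal{X}$ of subsets of $[n]=\{1,\dots,n\}$. Let $\oX$ consist of all supersets of the members of $\mathcal{X}$. \emph{All two-stage problems below are considered with the set $\oX$.} We are given first-stage costs $\pmb{C}$ and second-stage costs $\pmb{c}_1,\dots,\pmb{c}_K$, all nonnegative and rational. Scenario $j$ has probability $p_j>0$. For a vector $\pmb{w}$ we write $\pmb{w}(S)=\sum_{e\in S}w_e$.

A \emph{plan} is a tuple $(X,Y_1,\dots,Y_K)$ such that $X\cup Y_j\in\oX$ for each $j\in[K]$. Its \emph{profile} is the pair $(a,\z)$, where $a=\pmb{C}(X)$ and $z_j=\pmb{c}_j(Y_j)$. Given a risk measure $\F$, we consider the problem
$$\textsc{TSt-F}~\PP:\quad \min\{a+\F(\z): (a,\z)\text{ is the profile of a plan}\},$$
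and denote its optimal value by $\OPT$. Algorithms return plans. If $\PP$ is polynomially solvable, then it is enough to return $X$, since optimal recourse actions $Y_j$ can be computed from it.

By a \emph{risk measure} we mean a function
$$\F(\z)=\max_{\q\in\Q}\q\z,$$
where $\Q$ is a polytope of probability vectors, given by explicit rational inequalities, which contains a positive vector. Such a function is monotone, positively homogeneous and subadditive. The choice $\Q=\{\pmb{p}\}$ gives the stochastic problem \textsc{TSt-E}~$\PP$. By linear programming duality, $\TC~\PP$ corresponds to the set of all probability vectors $\q\le\hat{\pmb{p}}$, where $\hat p_j=\min\{1,p_j/(1-\alpha)\}$. Setting $\hat p_j=1$ for all $j$ gives the robust problem \textsc{TSt-R}~$\PP$.

We call $\F$ \emph{$\sigma$-bounded} if there is $\bp\in\Q$ such that $\q\le\sigma\bp$ for all $\q\in\Q$. Then $\bp$ is positive and
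\begin{equation}\label{eqsand}
\bp\z\le\F(\z)\le\sigma\,\bp\z\qquad\text{for all }\z\ge\pmb{0}.
\end{equation}
Every risk measure is $K$-bounded: for each $j$ take a point of $\Q$ maximizing $q_j$, and average these points. The measure $\mathbf{CVaR}_\alpha$ is also $1/(1-\alpha)$-bounded, with $\bp=\pmb{p}$. The smallest $\sigma$ and a corresponding $\bp$ can be found by linear programming. Asymptotic notation involving $\sigma$ refers to $\sigma\to\infty$.

A \emph{mixture} $\mu$ is a finite list of nonnegative rational pairs $(a_i,\z_i)$ with positive rational weights $\mu_i$ summing to~1. We call these pairs profiles as well, although they need not come from an instance. Put $\bar a=\sum_i\mu_ia_i$, $\bz=\sum_i\mu_i\z_i$, and
$$\val(\mu)=\bar a+\F(\bz),\qquad
\uni(\mu)=\min_{I\ne\emptyset}\Big\{\sum_{i\in I}a_i+\F\big(\min_{i\in I}\z_i\big)\Big\},$$
where the minimum of vectors is taken componentwise. We define $\tau(\F)$ as the smallest number such that
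$$\uni(\mu)\le\tau(\F)\,\val(\mu)\qquad\text{for every mixture }\mu.$$
If $\F$ is the maximum of $K$ components, then we write $\tau_K$ for $\tau(\F)$.

The quantity $\uni$ describes the following operation. The \emph{union} of plans with profiles $(a_i,\z_i)$, $i\in I$, buys all their first-stage sets, and in each scenario uses the cheapest of their recourse actions. It is a plan, because $\oX$ is closed under supersets. Its cost is at most $\sum_{i\in I}a_i+\F(\min_{i\in I}\z_i)$.

\section{General approximation results}
\label{secupper}

We first compute a good mixture of plans and then select a few of them whose union is cheap.

\begin{lem}\label{lemmix}
Suppose that \textsc{TSt-E}~$\PP$ with at most $K$ scenarios is approximable within $\rho$. For any fixed $\epsilon>0$, given an instance of \textsc{TSt-F}~$\PP$ with $K$ scenarios, one can find in polynomial time at most $K+2$ plans and a mixture $\mu$ of their profiles with $\val(\mu)\le(1+\epsilon)\rho\,\OPT$.
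\end{lem}
\begin{proof}
For $\q\in\Q$ run the approximation algorithm with the probabilities $\q$. Scenarios with $q_j=0$ are left out and receive $Y_j=[n]$. An optimal plan for $\F$ has expected cost at most $\OPT$ under $\q$, so the returned profile satisfies
\begin{equation}\label{eqoracle}
a+\q\z\le\rho\,\OPT.
\end{equation}
Do this first for $\q=\bp$ and put $v=a+\bp\z$. By~(\ref{eqsand}), this plan costs at most $\sigma v$. If $v=0$, then we are done. Otherwise $v\le\rho\,\OPT\le\rho\sigma v$.

For $L=(1+\epsilon)v,(1+\epsilon)^2v,\dots$ apply the ellipsoid method~\cite[Chapter~6]{GLS88} to test whether
$$\Q_L=\{\q\in\Q: a+\q\z\ge L\text{ for the profile $(a,\z)$ of every plan}\}$$
is empty. A query $\q\notin\Q$ is answered with a violated inequality of $\Q$. For $\q\in\Q$ we call the approximation algorithm. If the returned plan has $a+\q\z<L$, then we answer with its inequality. If not, we abandon this value of $L$, and~(\ref{eqoracle}) gives $L\le\rho\,\OPT$. Hence the first value which is not abandoned satisfies $L\le(1+\epsilon)\rho\,\OPT$.

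For this value every query is cut off, so the method reports emptiness after polynomially many steps. The same run is valid for the polytope defined by $\Q$ and the generated inequalities, so that polytope is empty too. For the generated profiles $(a_i,\z_i)$ the minimax theorem gives
$$\min_{\mu}\val(\mu)=\max_{\q\in\Q}\min_i\,(a_i+\q\z_i)<L.$$
Optimal weights are found by linear programming. By Carath\'eodory's theorem, $K+2$ profiles suffice to represent the point $(\bar a,\bz)$.
\end{proof}

\begin{lem}\label{lemsample}
Let $\F$ be $\sigma$-bounded, let $t\ge1$ be an integer and let $s>0$ be a rational number with $s^t\ge\sigma$. Given a mixture, one can find, in time polynomial in $t$ and the input size, indices $i_1,\dots,i_t$ such that
$$\sum_{r\in[t]}a_{i_r}+\F\big(\min_{r\in[t]}\z_{i_r}\big)\le t\,\bar a+s\,\F(\bz).$$
In particular, $\tau(\F)\le T(\sigma)$.
\end{lem}
\begin{proof}
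Draw $i_1,\dots,i_t$ independently according to $\mu$, and put $\pmb{w}=\min_r\z_{i_r}$. If $\bar z_j=0$, then $w_j=0$, and we omit such $j$ below. For the remaining $j$ let
$$\Pi_j=\prod_{r\in[t]}\frac{z_{i_rj}}{\bar z_j},\qquad\text{so that}\quad \E[\Pi_j]=1.$$
Apply the inequality of arithmetic and geometric means to $t-1$ copies of $s$ and the number $s^{1-t}\Pi_j$. It yields
$$\frac{w_j}{\bar z_j}\le\Pi_j^{1/t}\le\frac{(t-1)s+s^{1-t}\Pi_j}{t}.$$
Multiply this by $q_j\bar z_j$, where $\q\in\Q$, and sum over $j$. Since $s^{1-t}q_j\le s^{1-t}\sigma\bar p_j\le s\bar p_j$, we get
$$\sum_ra_{i_r}+\F(\pmb{w})\le\Phi:=\sum_ra_{i_r}+\frac{(t-1)s}{t}\F(\bz)+\frac st\sum_j\bar p_j\bar z_j\Pi_j.$$
As $\bp\bz\le\F(\bz)$, we have $\E[\Phi]\le t\bar a+s\F(\bz)$. When some indices are fixed, the conditional expectation of $\Phi$ is obtained by replacing each remaining $a_{i_r}$ with $\bar a$ and each remaining factor of $\Pi_j$ with~1. So the indices can be fixed one by one without increasing it. The last claim follows by taking $s=t=T(\sigma)$.
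\end{proof}

\begin{thm}\label{thmupper}
Suppose that \textsc{TSt-E}~$\PP$ with at most $K$ scenarios is approximable within $\rho$, and fix $\epsilon>0$.
\begin{itemize}
\item If $\F$ is $\sigma$-bounded, then \textsc{TSt-F}~$\PP$ with $K$ scenarios is approximable within $(1+\epsilon)\rho\,T(\sigma)$. Here $K$ and $\F$ may be part of the input. One can take $\sigma=\min\{K,\frac1{1-\alpha}\}$ for $\TC~\PP$ and $\sigma=K$ for \textsc{TSt-R}~$\PP$.
\item If $K$ is constant, then \textsc{TSt-F}~$\PP$ is approximable within $(1+\epsilon)\rho\,\tau(\F)$.
\end{itemize}
\end{thm}
\begin{proof}
Compute the mixture of Lemma~\ref{lemmix}. For the first claim return the union of the plans selected by Lemma~\ref{lemsample} with $s=t=T(\sigma)$. For the second claim try all unions, of which there are fewer than $2^{K+2}$.
\end{proof}

For the usual network problems nothing is lost in the opposite direction. The \emph{direct sum} of instances on disjoint element sets, called \emph{blocks}, is the instance in which a set is feasible if its part in each block is feasible. \textsc{Shortest Path}, \textsc{Spanning Tree} and \textsc{Assignment} are closed under direct sums: one connects the graphs in series, glues them at a node, or takes their disjoint union, respectively.

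\begin{obs}\label{obsconv}
If $\PP$ is closed under direct sums and \textsc{TSt-R}~$\PP$ with $K$ scenarios is approximable within $\rho$, then so is \textsc{TSt-E}~$\PP$ with $K$ scenarios.
\end{obs}
\begin{proof}
After replacing $\pmb{c}_j$ with $Kp_j\pmb{c}_j$ we may assume equal probabilities. Take the direct sum of $K$ copies of the instance. In scenario $j$ give copy $i$ the costs $\pmb{c}_{i+j}$, with indices modulo $K$. Repeating an optimal stochastic plan in all copies costs $K\cdot\OPT$ in each scenario. Conversely, the maximum cost of any plan is at least its average cost, which is the sum of the expected costs of its $K$ parts. It remains to take the cheapest part.
\end{proof}

\section{Complexity of the general problem}
\label{seclower}

In this section we show that Theorem~\ref{thmupper} cannot be improved. We construct a problem $\PP^*$ in which one can easily realize each profile of a given mixture, but realizing their average requires a satisfying assignment of a formula.

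An instance of $\PP^*$ is a Boolean formula $\varphi$ with $k\ge2$ variables. Let $m$ be the smallest prime with $m\ge k^7$, so $m\le2k^7$, and put
$$N=(k^2-k)m.$$
The elements are partitioned into $2k^2$ \emph{pools} $A_g,B_g$, $g\in[k^2]$. Each pool is a copy of $\mathbb{F}_m\times\mathbb{F}_m$. Let $A=\bigcup_gA_g$ and $B=\bigcup_gB_g$. For an assignment $\xi\in\{0,1\}^k$ let $H_\xi$ be the set which contains, in every pool, the graph of the polynomial $\sum_{i\in[k]}\xi_ix^{i-1}$. Thus $H_\xi$ has $m$ elements in each pool, and two distinct sets $H_\xi,H_{\xi'}$ share fewer than $k$ elements in each pool. The family $\mathcal{X}$ consists of
\begin{itemize}
\item the \emph{regular} solutions with index $g\in[k^2]$, formed by any $N$ elements of $A_g$ and any $N$ elements of $B_g$;
\item the \emph{hidden} solutions $H_\xi$, where $\xi$ satisfies $\varphi$.
\end{itemize}

We use the list decoding theorem of Guruswami and Sudan~\cite{GS99}. Given $N$ distinct points of $\mathbb{F}_m\times\mathbb{F}_m$, whose first coordinates may repeat, one can list all polynomials of degree at most $d$ passing through more than $\sqrt{dN}$ of them, in time polynomial in $N$ and $m$.

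\begin{thm}\label{thmeasy}
\textsc{TSt-E}~$\PP^*$ is polynomially solvable for every constant $K$.
\end{thm}
\begin{proof}
If $k<3K+2$, then the numbers of elements and assignments are constant and we use enumeration. So let $k\ge3K+2$.

For each nonempty $J\subseteq[K]$ define the \emph{price}
$$w^J_e=\min\Big\{C_e,\sum_{j\in J}p_jc_{ej}\Big\}.$$
It is the least expected cost of making $e$ available in all scenarios of $J$. In each pool fix $N$ elements of the smallest price $w^J$ and call them \emph{$J$-cheap}. Let $\Lambda$ be the set of satisfying assignments $\xi$ such that, for some $J$, the set $H_\xi$ contains more than $m/k^2$ of the $J$-cheap elements of some pool. Since
$$m/k^2\ge\sqrt{k^3m}>\sqrt{(k-1)N},$$
the set $\Lambda$ has polynomial size and can be computed by list decoding.

A \emph{label} of scenario $j$ in a plan is either an index $g$ such that $X\cup Y_j$ contains a regular solution with index $g$, or a satisfying assignment $\xi$ such that $H_\xi\subseteq X\cup Y_j$. We claim that there is an optimal plan in which each scenario has a label in $[k^2]\cup\Lambda$.

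Choose an optimal plan, and one label for each scenario, so that the number of scenarios with labels outside $[k^2]\cup\Lambda$ is minimum. Suppose that $\xi$ is such a label, and let $J$ be the set of scenarios labelled $\xi$. Let $P$ be obtained from $H_\xi$ by deleting
\begin{enumerate}
\item[(a)] the elements in pools whose index is a chosen label; there are at most $2Km$ of them;
\item[(b)] the elements of $H_{\xi'}$ for all chosen labels $\xi'\ne\xi$; there are at most $2Kk^3\le Km$ of them;
\item[(c)] the $J$-cheap elements; since $\xi\notin\Lambda$, there are at most $2k^2\cdot m/k^2=2m$ of them.
\end{enumerate}
In total at most $(3K+2)m\le km$ elements are deleted. Hence the numbers $n_g=\min\{|P\cap A_g|,|P\cap B_g|\}$ satisfy
$$\sum_gn_g\ge k^2m-km=N.$$
Let $V_g$ be the regular solution formed by the $J$-cheap elements of $A_g\cup B_g$. By~(c), each element of $P\cap A_g$ has price at least $\pmb{w}^J(V_g\cap A_g)/N$, and similarly for $B_g$. Therefore
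\begin{equation}\label{eqexch}
\pmb{w}^J(P)\ge\sum_g\frac{n_g}{N}\,\pmb{w}^J(V_g)\ge\min_g\pmb{w}^J(V_g).
\end{equation}

Now remove $P$ from $X$ and from all $Y_j$, $j\in J$. Each element of $P$ was in $X$ or in all these sets $Y_j$, so the cost drops by at least $\pmb{w}^J(P)$. By~(a) and~(b), the scenarios outside $J$ keep their labels. Next take $g$ attaining the minimum in~(\ref{eqexch}). Add each element of $V_g$ either to $X$ or to all $Y_j$, $j\in J$, whichever is cheaper. This costs at most $\pmb{w}^J(V_g)$. We obtain an optimal plan in which the scenarios of $J$ have label $g$. This contradicts our choice and proves the claim.

The algorithm enumerates all $(k^2+|\Lambda|)^K$ vectors of labels. For a fixed vector a cheapest plan is found by dynamic programming, as for the selection problem in~\cite[Theorem~8]{GKZ}. The elements are scanned one by one. Each is bought in the first stage or in a subset of the scenarios, subject to the condition that an element of $H_\xi$ is available in all scenarios labelled $\xi$. For each scenario labelled with an index $g$, the state records the numbers of available elements of $A_g$ and of $B_g$, truncated at $N$. There are at most $(N+1)^{2K}$ states, and at the end all counters must equal $N$.
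\end{proof}

In particular, the deterministic problem $\PP^*$ is polynomially solvable, and membership in $\oX$ can be tested in polynomial time.

\begin{thm}\label{thmhard}
For every fixed $K$, every fixed risk measure $\F$ on $K$ scenarios and every $\rho$ with $1\le\rho<\tau(\F)$, it is NP-hard to approximate \textsc{TSt-F}~$\PP^*$ within $\rho$.
\end{thm}
\begin{proof}
Fix a mixture $\mu$ with $\uni(\mu)>\rho\,\val(\mu)$. Repeating profiles changes neither quantity, so we may assume that $\mu$ consists of $D$ profiles of equal weight. Given a formula $\varphi$, add dummy variables so that $D$ divides $k$ and
\begin{equation}\label{eqgap}
(1-1/k)\,\uni(\mu)>\rho\,\val(\mu).
\end{equation}
Assign each profile to $k^2/D$ indices, and write $(a_g,\z_g)$ for the profile assigned to $g$. An element of $A_g$ costs $a_g/(k^2m)$ in the first stage. An element of $B_g$ costs $z_{gj}/(k^2m)$ in scenario $j$. All other costs are equal to $M=\uni(\mu)/\min_j\bar p_j$.

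If $\xi$ satisfies $\varphi$, then we buy $H_\xi\cap A$ in the first stage and $H_\xi\cap B$ in each scenario. This plan has profile $(\bar a,\bz)$ and cost $\val(\mu)$.

Suppose that $\varphi$ is unsatisfiable, so all solutions are regular. By~(\ref{eqsand}), a plan which pays $M$ for some element costs at least $\uni(\mu)$. In any other plan $X\subseteq A$ and $Y_j\subseteq B$. Let $I=\{g:|X\cap A_g|\ge N\}$. For each $j$ there must be $g\in I$ with $|Y_j\cap B_g|\ge N$. Since $N/(k^2m)=1-1/k$, the plan costs at least
$$(1-1/k)\Big(\sum_{g\in I}a_g+\F\big(\min_{g\in I}\z_g\big)\Big)\ge(1-1/k)\,\uni(\mu).$$
By~(\ref{eqgap}), a $\rho$-approximation algorithm decides whether $\varphi$ is satisfiable.
\end{proof}

Theorems~\ref{thmupper}--\ref{thmhard} show that $\tau(\F)$ is the exact worst-case price of replacing the expectation with $\F$. It remains to estimate it from below.

\begin{lem}\label{lemtau}
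$\tau_K=(1+o(1))\ln K/\ln\ln K$.
\end{lem}
\begin{proof}
The upper bound is in Lemma~\ref{lemsample}. For the lower bound let $t\ge2$, $\omega=\lceil\ln t\rceil$ and $D=t^2\omega$. Create one scenario for each $t$-element set $S\subseteq[D]$. Take $D$ profiles of equal weight, where $a_i=\omega$, and $z_{iS}=t\omega$ if $i\in S$ and $z_{iS}=0$ otherwise. Then $\bar z_S=1$ for all $S$, so $\val(\mu)=\omega+1$.

If $|I|>t$, then $\sum_{i\in I}a_i>t\omega$. If $|I|\le t$, then some $S$ contains $I$, and $\min_{i\in I}z_{iS}=t\omega$. Thus $\uni(\mu)\ge t\omega$. There are $\binom Dt\le(\mathrm{e}t\omega)^t$ scenarios, and scenarios may be duplicated. So $\tau_K\ge t\omega/(\omega+1)$ whenever $(\mathrm{e}t\omega)^t\le K$. The largest such $t$ is $(1+o(1))\ln K/\ln\ln K$.
\end{proof}

\begin{cor}\label{cortight}
It is NP-hard to approximate \textsc{TSt-R}~$\PP^*$ with a fixed number $K$ of scenarios, and $\TC~\PP^*$ with fixed $\alpha$, within $(1-o(1))\ln\sigma/\ln\ln\sigma$, where $\sigma=K$ and $\sigma=1/(1-\alpha)$, respectively.
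\end{cor}
\begin{proof}
Combine Theorem~\ref{thmhard} with Lemma~\ref{lemtau}. For $\lfloor1/(1-\alpha)\rfloor$ scenarios of equal probability, $\mathbf{CVaR}_\alpha$ is the maximum.
\end{proof}

\begin{obs}
$\tau_2=4/3$.
\end{obs}
\begin{proof}
The profiles $(1,(1,0))$ and $(1,(0,1))$ with equal weights have $\val=3/2$ and $\uni=2$.

For the upper bound, minimize $\val$ over the weights of a given mixture. A basic optimal solution of this linear program has at most two positive weights, and deleting profiles cannot decrease $\uni$. So it is enough to consider two profiles with weights $\mu_1,\mu_2$. Let $z_{1j}$ and $z_{2j'}$ be the largest components of $\z_1$ and $\z_2$. Both for $j=j'$ and for $j\ne j'$ we have $\F(\min\{\z_1,\z_2\})\le z_{2j}+z_{1j'}$. Add up the costs of $I=\{1\},\{2\},\{1,2\}$ with the coefficients $\mu_1^2,\mu_2^2,\mu_1\mu_2$. This gives
$$(1-\mu_1\mu_2)\,\uni(\mu)\le\bar a+\mu_1\bar z_j+\mu_2\bar z_{j'}\le\val(\mu),$$
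and $\mu_1\mu_2\le1/4$.
\end{proof}

\section{Complexity of problems with small blocks}
\label{secblocks}

We say that an instance has \emph{small blocks} if it is given as a direct sum of blocks with at most $\log_2n$ elements each, whose feasible sets can be listed in polynomial time. For such instances \textsc{TSt-E} is polynomially solvable for unbounded $K$. Indeed, the expected cost is a sum over the blocks. In each block we can enumerate all first-stage sets and, separately for each scenario, all recourse actions.

An example is \textsc{Shortest Path} in a \emph{necklace}, by which we mean a series composition of bundles with at most $\log_2n$ arcs each. A bundle consists of parallel paths of two arcs, as in~\cite[Theorem~13]{GKZ}. Necklaces are series-parallel graphs. In this section we determine the approximability of $\TC$ for instances with small blocks up to a constant factor.

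\begin{thm}\label{thmblockup}
For instances with small blocks, $\TC~\PP$ and \textsc{TSt-R}~$\PP$ admit a randomized polynomial algorithm with expected approximation ratio $O(\sqrt{\log\sigma/\log\log\sigma})$, where $\sigma$ is as in Theorem~\ref{thmupper}.
\end{thm}
\begin{proof}
The optimal expected cost $v$ under $\bp$ satisfies $v\le\OPT\le\sigma v$, and the case $v=0$ is trivial. By trying $v,2v,4v,\dots$ we may assume that we know $\gamma$ with $\OPT\le\gamma\le2\,\OPT$.

For each block $l$ list all first-stage sets with optimal recourse actions. For a profile $(a,\z)$ of a block, put $z^-_j=\min\{z_j,\gamma\}$. Put also $z^+_j=z_j$ if $z_j>\gamma$, and $z^+_j=0$ otherwise. By linear programming find distributions on the plans of the blocks, with expectations $\E_l$, such that
\begin{equation}\label{eqlp}
\sum_l\E_l[a]\le\gamma,\qquad\F\Big(\sum_l\E_l[\z^-]\Big)\le\gamma,\qquad\sum_l\E_l[\hat{\pmb{p}}\z^+]\le\gamma.
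\end{equation}
An optimal plan, with total recourse costs $\z^*$, satisfies these constraints. This is clear for the first two. For the third let $J=\{j:z^*_j>\gamma\}$. If $\hat{\pmb{p}}(J)\ge1$, then some $\q\in\Q$ is supported on $J$, and so $\F(\z^*)>\gamma$, which is false. Hence $\hat{\pmb{p}}(J)<1$, and some $\q\in\Q$ agrees with $\hat{\pmb{p}}$ on $J$. So the third sum is at most $\sum_{j\in J}\hat p_jz^*_j\le\F(\z^*)\le\gamma$.

Let $t\ge2$ be the least integer with $t^{t^2-1}\ge\sigma$, and put $\kappa=t^{t-1}\ge2$. In each block draw $t$ plans, all draws being independent, and take their union. The expected first-stage cost is at most $t\gamma$. Let $V_{lj}$ be the smallest of the $t$ values $z^-_j$ drawn in block $l$. The recourse cost in this block is at most $V_{lj}$ plus the value $z_j^+$ of the first draw. Since $\F(\z)\le\hat{\pmb{p}}\z$, the latter terms add at most $\gamma$ to the expected cost.

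Let $\bar z_{lj}=\E_l[z^-_j]$ and $b_j=\gamma+\sum_l\bar z_{lj}$, so that $\F(\pmb{b})\le2\gamma$ by~(\ref{eqlp}). Put $D_{lj}=V_{lj}$ if $V_{lj}>t\bar z_{lj}$, and $D_{lj}=0$ otherwise. The variable $D_{lj}$ is bounded by the value $z_j^-$ of the first draw, and it vanishes unless each of the other draws exceeds $t\bar z_{lj}$. So Markov's inequality gives $\E[D_{lj}]\le\bar z_{lj}/\kappa$. Thus $Z_j=\sum_lD_{lj}/b_j$ is a sum of independent variables with values in $[0,1]$, and $\E[Z_j]\le1/\kappa$. By convexity,
$$\E[\kappa^{Z_j}]\le\prod_l\big(1+(\kappa-1)\E[D_{lj}]/b_j\big)\le\mathrm{e}.$$
We have $y\le\kappa^y$ for all real $y$, and $\kappa^{t+1}\ge\sigma$. Hence $Z_j\le t+1+\kappa^{Z_j}/\sigma$, and
$$\sum_lV_{lj}\le tb_j+b_jZ_j\le(2t+1)b_j+b_j\kappa^{Z_j}/\sigma.$$
By subadditivity and~(\ref{eqsand}), the expected value of $\F$ at this vector is at most $(2t+1)\F(\pmb{b})+\mathrm{e}\,\bp\pmb{b}\le2(2t+1+\mathrm{e})\gamma$. The total expected cost is therefore $O(t)\,\OPT$, and $t=O(\sqrt{\log\sigma/\log\log\sigma})$.
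\end{proof}

For the lower bound we use the \textsc{Label Cover} problem. We are given a biregular bipartite graph with parts $U,W$ and a map $\pi_{uw}:[R]\to[R]$ for each edge. A labelling $\ell:U\cup W\to[R]$ satisfies the edge $uw$ if $\pi_{uw}(\ell(u))=\ell(w)$. For every $\eta>0$ there is $R$ such that it is NP-hard to distinguish yes-instances, in which all edges can be satisfied, from no-instances, in which at most a fraction $\eta$ can~\cite{ALMSS98,R98,F98}. By taking disjoint copies we may assume that $2R\le\log_2|U|$.

Fix an integer $t\ge2$ and let $\eta=1/(8t^6)$. A \emph{test} consists of a node $w\in W$, its neighbours $u_1,\dots,u_t$, possibly repeated, and a colouring $\chi:[R]\to[t]$. There are polynomially many tests. A label $\ell$ is \emph{charged at position $i$} if $\chi(\pi_{u_iw}(\ell))=i$.

\begin{lem}\label{lemtest}
\begin{enumerate}
\item[(a)] If a labelling satisfies all edges, then in each test there is exactly one $i$ such that $\ell(u_i)$ is charged at position $i$.
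\item[(b)] In a no-instance let $L_u\subseteq[R]$, $u\in U$, be nonempty lists of average size at most $t$. Then, in at least a fraction $\delta=t^{-2t^2}/4$ of the tests, the nodes $u_1,\dots,u_t$ are distinct and, for each $i$, all labels in $L_{u_i}$ are charged at position $i$.
\end{enumerate}
\end{lem}
\begin{proof}
In~(a) the position is $i=\chi(\ell(w))$.

For~(b) consider a uniformly random test. Each $u_i$ is uniform in $U$, so $\sum_i|L_{u_i}|\le2t^2$ with probability at least $1/2$. Let $\beta$ be the probability that $|L_{u_1}|,|L_{u_2}|\le2t^2$ and the sets $\pi_{u_1w}(L_{u_1})$ and $\pi_{u_2w}(L_{u_2})$ intersect. Give each $u$ a random label from $L_u$, and give each $w$ the image of the label of a random neighbour. The expected fraction of satisfied edges is at least $\beta/(4t^4)$. Hence $\beta\le4t^4\eta=1/(2t^2)$.

There are fewer than $t^2/2$ pairs of positions. So, with probability at least $1/4$, the sets $\pi_{u_iw}(L_{u_i})$ are pairwise disjoint and have at most $2t^2$ elements in total. In this case the nodes $u_i$ are distinct, and with probability at least $t^{-2t^2}$ the colouring gives the whole $i$th set colour $i$ for each $i$.
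\end{proof}

\begin{thm}\label{thmneck}
There is a constant $c>0$ such that, for every fixed $\alpha$ sufficiently close to~1, it is NP-hard to approximate $\TC$ \textsc{Shortest Path} in necklaces within $c\sqrt{\log\sigma/\log\log\sigma}$, where $\sigma=1/(1-\alpha)$. It is NP-hard to approximate \textsc{TSt-R Shortest Path} in necklaces within any constant.
\end{thm}
\begin{proof}
For each $u\in U$ create a bundle of $R$ paths. The $\ell$th path consists of arcs $e_{u\ell}$ and $e'_{u\ell}$. The scenarios are the tests, with equal probabilities. The arc $e_{u\ell}$ costs $1/|U|$ in the first stage. The second-stage cost of $e'_{u\ell}$ is the number of positions $i$ such that $u_i=u$ and $\ell$ is charged at $i$. All other costs are equal to $tK$.

In a yes-instance we buy the arcs $e_{u\ell(u)}$ in the first stage and the arcs $e'_{u\ell(u)}$ in the second. By Lemma~\ref{lemtest}(a), the total cost is 2 in each scenario.

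Consider a no-instance, where the criterion is the maximum or $\mathbf{CVaR}_\alpha$ with $1-\alpha\le\delta$. Suppose that a plan costs less than $t$. Then it pays $tK$ for no arc, so the lists $L_u=\{\ell:e_{u\ell}\in X\}$ are nonempty and have average size less than $t$. In each scenario and each bundle $u$ the plan must buy an arc $e'_{u\ell}$ with $\ell\in L_u$. By Lemma~\ref{lemtest}(b), the recourse cost is at least $t$ with probability at least $\delta$. Thus $\F(\z)\ge t$, a contradiction.

So every ratio below $t/2$ is NP-hard. For the maximum, $t$ is arbitrary. For $\mathbf{CVaR}_\alpha$ take the largest $t$ with $4t^{2t^2}\le\sigma$.
\end{proof}

\section{Complexity of problems with uncertain demands}
\label{secdemand}

In the model of~\cite{DGRS05}, scenario $j$ specifies demands, and hence its own family $\oX_j$ of feasible sets, closed under supersets. The second-stage costs are $\pmb{c}_j=\lambda_j\pmb{C}$ for an inflation factor $\lambda_j$. The proof of Theorem~\ref{thmupper} only changes the probabilities and forms unions of plans. So the theorem holds in this model too, and a $\rho$-approximation for the stochastic version gives an $O(\rho\log K/\log\log K)$-approximation for the robust one. We now show that $O(\rho)$ is not achievable, unless P${}={}$NP.

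\begin{thm}\label{thmcover}
Consider \textsc{Set Cover} with uncertain demands, restricted to systems of $n$ sets in which each connected component has at most $\log_2n$ sets. Its stochastic version is polynomially solvable for unbounded $K$. Its robust version is NP-hard to approximate within any constant, even with equal costs and equal inflation factors.
\end{thm}
\begin{proof}
The stochastic version is solved by enumeration in each component, as in Section~\ref{secblocks}.

Take a \textsc{Label Cover} instance as above. We may assume that, for each $w$, the images of all maps $\pi_{uw}$ have a common point $b_w$, since otherwise it is visibly not a yes-instance. Create an item $(u,Z)$ for each $u\in U$ and each nonempty $Z\subseteq[R]$. For each $u\in U$ and $\ell\in[R]$ create the set $S_{u\ell}=\{(u,Z):\ell\in Z\}$. Each component has $R$ sets. Every set costs $1/|U|$ in the first stage and 1 in the second.

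The scenarios are the tests. Let $Z_i$ be the set of labels not charged at position $i$. The scenario demands the items $(u_i,Z_i)$ with $Z_i\ne\emptyset$. Note that $Z_i$ can be empty only for $i=\chi(b_w)$.

In a yes-instance we buy the sets $S_{u\ell(u)}$. By Lemma~\ref{lemtest}(a), at most one demand remains uncovered in each scenario, so $\OPT\le2$. In a no-instance, suppose that the first stage costs at most $t-1$. Let $L_u$ consist of all $\ell$ such that $S_{u\ell}$ is bought in the first stage, and add one label to each empty list. By Lemma~\ref{lemtest}(b), some scenario has at least $t-1$ uncovered demands in distinct components. Hence $\OPT\ge t-1$.
\end{proof}

The order $\log K/\log\log K$ is also tight in this model.

\begin{thm}\label{thmdemand}
There is a problem with uncertain demands whose stochastic version is polynomially solvable for every constant number of scenarios, and whose robust version with $K^2$ scenarios is NP-hard to approximate within any ratio below $\tau_K/3$, for every fixed $K$.
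\end{thm}
\begin{proof}
An instance consists of the part $A$ of an instance of $\PP^*$ and of several copies of its part $B$. A scenario names one copy, and demands a feasible solution of $\PP^*$ within $A$ and this copy.

In the stochastic version, scenarios naming the same copy have the same optimal recourse action. So they can be merged, by adding their values of $p_j$ and of $p_j\lambda_j$. After this, an element $e$ of a named copy serves a single scenario $j$, and using it costs $\min\{1,p_j\lambda_j\}C_e$. We get an instance of \textsc{TSt-E}~$\PP^*$ in which the elements of $B$ have prohibitive first-stage costs and second-stage costs $\min\{1/p_j,\lambda_j\}C_e$. Theorem~\ref{thmeasy} applies to it.

For the robust version, start from the instance in the proof of Theorem~\ref{thmhard}, where $\F$ is the maximum of $K$ components. Keep the first-stage costs of $A$. For all $j,r\in[K]$ create a scenario $(j,r)$ with its own copy of $B$, whose first-stage costs are $\pmb{c}_j/K$. All inflation factors are equal to $K$. If $\varphi$ is satisfiable, then the cost $\val(\mu)$ is still attainable.

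Conversely, take a plan of cost $V$. For each $j$ select $r$ such that at most $V/K$ is spent on the copy $(j,r)$ in the first stage, and discard the other scenarios and copies. Postponing the first-stage purchases in the selected copies raises each recourse cost by at most $V$. The elements of $A$ bought in the second stage of a selected scenario have first-stage cost at most $V/K$. Moving all of them to the first stage costs at most $V$. We obtain a plan for the original instance with $X\subseteq A$, $Y_j\subseteq B$ and cost at most $3V$. So $V\ge(1-1/k)\uni(\mu)/3$ if $\varphi$ is unsatisfiable.
\end{proof}

\section{Conclusions}
\label{secconcl}

We have determined how much risk aversion can add to the approximation ratio of a two-stage problem in which redundant elements may be bought. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering\small
\caption{Loss relative to the stochastic problem, up to a factor $1+\epsilon$. The bound of~\cite{GKZ} is given for equal probabilities; it also covers problems with the set $\mathcal{X}$.}\label{tab}
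\medskip
\begin{tabular}{l|lll}
Setting & Known~\cite{GKZ} & Upper bound & NP-hard below\\\hline
fixed $\F$ & -- & $\tau(\F)$ & $\tau(\F)$\\[1ex]
\textsc{R}, $K=2$ & $2$ & $4/3$ & $4/3$\\[1ex]
\textsc{R} & $K$ & $(1+o(1))\frac{\ln K}{\ln\ln K}$ & $(1-o(1))\frac{\ln K}{\ln\ln K}$\\[1ex]
$\textsc{CVaR}_\alpha$ & $\sigma$ & $(1+o(1))\frac{\ln\sigma}{\ln\ln\sigma}$ & $(1-o(1))\frac{\ln\sigma}{\ln\ln\sigma}$\\[1ex]
$\textsc{CVaR}_\alpha$, small blocks & $\sigma$ & $O\Big(\sqrt{\frac{\log\sigma}{\log\log\sigma}}\Big)$, randomized & $\Omega\Big(\sqrt{\frac{\log\sigma}{\log\log\sigma}}\Big)$
\end{tabular}
\end{table}

Some questions remain open. The algorithm of Theorem~\ref{thmeasy} is polynomial only for constant $K$. Among problems whose stochastic version is polynomially solvable for unbounded $K$, the worst-case loss for $\mathbf{CVaR}_\alpha$ lies between the bounds of Theorems~\ref{thmneck} and~\ref{thmupper}, and we do not know its order. It would also be interesting to find a classical problem which attains $\tau(\F)$, to compute $\tau_K$ for $K\ge3$, and to decide whether Observation~\ref{obsconv} holds, up to a constant factor, without closure under direct sums.

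\end{document}
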